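\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\om}{\underline{\omega}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On the $\beta$-mixing of periodic $GARCH$ processes\\ of finite and infinite order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We extend the mixing theorem for periodic $GARCH$ processes to models of infinite order, and obtain necessary and sufficient conditions. Suppose that the process has finite variance and that the innovations have finite Fisher information for scale. Let $\bar a_j$ be the largest seasonal $ARCH$ weight at lag $j$. The process is exponentially $\beta$-mixing if and only if $\bar a_j$ decays exponentially. If its fourth moment is finite, it is $\beta$-mixing if and only if $\sum_j j\bar a_j^2<\infty$. If the weights of every season are of order $j^{-\delta}$, $\delta>1$, and the innovations have a moment of order greater than two, it is $\beta$-mixing if and only if it has a finite moment of order $4/(2\delta-1)$. For such weights and a finite fourth moment, the $\alpha$- and $\beta$-mixing coefficients are of exact order $n^{1-\delta}$. We also prove polynomial $\beta$-mixing for the $FIGARCH$ processes with $d>1/2$ that satisfy the existence condition of Douc, Roueff and Soulier.

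\medskip
\noindent\textbf{AMS Subject Classification.} Primary 62M10; Secondary 60G10, 60G30.
\end{abstract}

\section{Introduction}

Let $(x_t)_{t\in\mathbb Z}$ be a periodic $GARCH$ process with period $s\ge1$ whose order may be infinite, that is, a solution of
\begin{equation}
x_t=\varepsilon_t\sqrt{h_t},\qquad h_t=\omega(t)+\sum_{j\ge1}a_j(t)x_{t-j}^2 . \tag{1.1}
\end{equation}
The intercept $\omega(t)>0$ and the weights $a_j(t)\ge0$ are $s$-periodic in $t$. The $\varepsilon_t$ are i.i.d., $E\varepsilon_t^2=1$, and $\varepsilon_t^2$ is not a.s.\ constant. The $PGARCH(p,q)$ model of Bollerslev and Ghysels (1996),
\begin{equation}
h_t=\alpha_0(t)+\sum_{i=1}^p\alpha_i(t)x_{t-i}^2+\sum_{j=1}^q\beta_j(t)h_{t-j}, \tag{1.2}
\end{equation}
takes the form (1.1) once the lagged volatilities are eliminated. For $s=1$, (1.1) is the $ARCH(\infty)$ model of Robinson (1991). Weights of order $j^{-\delta}$ with $1<\delta<2$ are used to describe persistent volatility (see Baillie, Bollerslev and Mikkelsen, 1996, and Davidson, 2004).

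Bibi and Aknouche (2007, Theorem 6) obtained geometric ergodicity and exponential $\beta$-mixing for (1.2). They assumed a finite variance, an innovation density and two contraction conditions. For non-periodic models of finite order, mixing was studied by Boussama (1998), Carrasco and Chen (2002), Francq and Zako\"{\i}an (2006) and Doukhan and Neumann (2019). These works use a finite-dimensional Markov state, which (1.1) lacks in general. For infinite order, the closest work known to us is that of Fryzlewicz and Subba Rao (2011). They give upper bounds for the mixing coefficients when $s=1$. For weights of order $j^{-\delta}$, their bounds do not reach the range $\delta\le2$.

In this paper we ask when the conclusion of Bibi and Aknouche survives at infinite order, and what replaces it otherwise. Put $\bar a_j=\max_v a_j(v)$. For a process with finite variance, whose innovations have finite Fisher information for scale, we prove the following.
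\begin{description}
\item[a.] If the fourth moment is finite, $\beta$-mixing is equivalent to $\sum_jj\bar a_j^2<\infty$ (Theorem 1).
\item[b.] Let all weights be of order $j^{-\delta}$, and let $\varepsilon_t$ have a moment of order greater than two. Then $\beta$-mixing is equivalent to $E|x_t|^{4/(2\delta-1)}<\infty$ for all $t$ (Theorem 2). With a finite fourth moment, the mixing coefficients are of exact order $n^{1-\delta}$ (Theorem 3).
\item[c.] Exponential $\beta$-mixing is equivalent to exponential decay of the weights (Theorem 4). At finite order any innovation density suffices, so the mixing statement of Bibi and Aknouche is included.
\end{description}
To our knowledge, (a) and (b) are new even for $s=1$ and Gaussian innovations.

Several of our tools are borrowed. The series and martingale expansions of $ARCH(\infty)$ processes come from Giraitis, Kokoszka and Leipus (2000) and Giraitis and Surgailis (2002). Comparing laws of infinite sequences through square sums goes back to Kakutani (1948) and Shepp (1965). It was applied to chains with infinite memory by Johansson and \"Oberg (2003) and Gallesco, Gallo and Takahashi (2018). Using common innovations before attempting to match two paths is the one-shot coupling of Roberts and Rosenthal (2002), which Sixta and Rosenthal (2021) applied to $GARCH(1,1)$. The criterion in (a) has the same form as the classical one for Gaussian sequences (Ibragimov and Rozanov, 1978, Chapter IV).

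Section 2 contains the representation of the process and some inequalities. Section 3 compares the laws of the future under different initial values. Criteria for $\beta$-mixing are proved in Sections 4 and 5. Section 6 treats rates, geometric ergodicity and integrated models, and Section 7 concludes.

We use the following notation. We write $\eta_t=\varepsilon_t^2$, $y_t=x_t^2$, $a_{t,k}=a_{t-k}(t)$, $\om=\min_v\omega(v)$ and $\F_t=\sigma(\varepsilon_k,k\le t)$. The variable $Y$ is distributed as $y_v$ at a uniformly chosen season $v$. We set
\[
\sigma_j=\Big(\sum_{i\ge j}\bar a_i^2\Big)^{1/2},\qquad \varphi(z)=\frac z{1+z},\qquad
\vartheta(z)=\begin{cases}z^2/2,&|z|\le1,\\ |z|-1/2,&|z|>1.\end{cases}
\]
The function $\vartheta$ is convex, $1$-Lipschitz and comparable to $\min(z^2,|z|)$, and $\vartheta(2z)\le4\vartheta(z)$. The norm of $\ell^2$ is $\|\cdot\|$, that of $\mathbb L^r$ is $\|\cdot\|_r$, and $\|\mu-\mu'\|_V=\sup_B|\mu(B)-\mu'(B)|$. The spectral radius of a matrix $A$ is $\rho(A)$. The positive constants $c,C$ may depend on the model and change from line to line, and $\asymp$ denotes two-sided bounds with such constants.

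\section{The series representation and some inequalities}

The condition for a finite variance is the following.

\medskip
\noindent\textbf{[A.1]} $\sum_j\bar a_j<\infty$ and $\rho(A)<1$, where $A$ is the $s\times s$ matrix with entries $A_{vw}=\sum_{j\equiv v-w\ (\mathrm{mod}\ s)}a_j(v)$.
\medskip

Put $G_{k,k}=1$ and, for $k<t$,
\[
G_{t,k}=\sum_{m\ge1}\ \sum_{k=t_0<\dots<t_m=t}\ \prod_{l=1}^m a_{t_l,t_{l-1}}\eta_{t_{l-1}}=\Gamma_{t,k}\,\eta_k ,
\]
where $\Gamma_{t,k}$ is a polynomial in $\eta_{k+1},\dots,\eta_{t-1}$. Let $g_{t,k}=EG_{t,k}$ and $\bar g_j=\max_tg_{t,t-j}$.

The total mean weight of the $m$-step paths with a given end is a row sum of $A^m$. For paths with a given start it is a column sum. Under [A.1] both are at most $C\varrho^m$ for some $\varrho<1$. Hence
\begin{equation}
h_t=\sum_{k\le t}G_{t,k}\,\omega(k) \tag{2.1}
\end{equation}
defines a causal, periodically stationary solution of (1.1) with finite variance. It is the only such solution, because the remainder after $m$ iterations of (1.1) has mean $O(\varrho^m)$. We always work with the solution (2.1).

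Conversely, the seasonal variances of any such solution form a finite vector $\mu$ with $\mu=\omega+A\mu$, and this forces [A.1]. By a \emph{finite-order model} we mean (1.2) under the second-order stationarity condition of Bibi and Aknouche (2007, Theorem 3). Its weights decay exponentially and satisfy [A.1].

By (2.1), $y_t$ is a nondecreasing affine function of each $\eta_k$, with nonnegative intercept and slope
\begin{equation}
\partial y_k/\partial\eta_k=h_k,\qquad \partial y_t/\partial\eta_k=\eta_t\Gamma_{t,k}h_k\quad(t>k). \tag{2.2}
\end{equation}
Therefore $E(y_t|\F_k)-E(y_t|\F_{k-1})=g_{t,k}(y_k-h_k)$, and in $\mathbb L^1$
\begin{equation}
y_t-Ey_t=\sum_{k\le t}g_{t,k}(y_k-h_k). \tag{2.3}
\end{equation}

\begin{lemma}
Assume \textup{[A.1]}. Then $\sum_j\bar g_j<\infty$. If $\bar a_j=O(j^{-\delta})$, then $\bar g_j=O(j^{-\delta})$. If $\bar a_j$ decays exponentially, so does $\bar g_j$. If $\eta_0$ has a moment of some order greater than one, so does $Y$.
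\end{lemma}

\begin{proof}
The first assertion follows by summing $C\varrho^m$. A path of length $j$ with $m$ steps has a step of length at least $j/m$. Summing over the position of this step and over the two remaining parts of the path gives
\[
\bar g_j\le C\sum_{m\ge1}m\varrho^{m-1}\sup_{i\ge j/m}\bar a_i ,
\]
which proves the second assertion. For the third, apply the first to the weights $e^{\epsilon j}a_j(t)$, which satisfy [A.1] for small $\epsilon>0$. Finally, Minkowski's inequality gives $\|h_t\|_r\le C\sum_m(\varrho\|\eta_0\|_r)^m$, which is finite for $r>1$ close to $1$.
\end{proof}

We use two standard inequalities for martingale differences $D_j$ with values in $\ell^2$ or $\mathbb R$:
\begin{align}
E\Big\|\sum_jD_j\Big\|&\le C(V^{1/2}+V),\qquad V=\sum_jE\vartheta(\|D_j\|), \tag{2.4}\\
E\Big\|\sum_jD_j\Big\|^r&\le C\sum_jE\|D_j\|^r,\qquad 1\le r\le2. \tag{2.5}
\end{align}
To get (2.4), split $D_j$ according to whether $\|D_j\|\le1$, centre both parts conditionally, and bound the two sums in $\mathbb L^2$ and $\mathbb L^1$ respectively. Inequality (2.5) is the Hilbert space form of the von Bahr--Esseen inequality (Pisier, 1975). Since $h_t=E(y_t|\F_{t-1})$, Jensen's inequality also gives
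\begin{equation}
E\vartheta\big(b(y_t+h_t)\big)\le4s\,E\vartheta(bY),\qquad b\ge0. \tag{2.6}
\end{equation}

\begin{lemma}
Assume \textup{[A.1]}. Let $b_j\in\ell^2$, and suppose that $S=\sum_jb_j(y_j-Ey_j)$ converges a.s.\ in each coordinate. Then
\[
E\|S\|\le C(V^{1/2}+V),\qquad\text{where } V=\sum_jE\vartheta(\|b_j\|Y).
\]
If $1\le r\le2$ and $EY^r<\infty$, then $E\|S\|^r\le C\sum_j\|b_j\|^r$.
\end{lemma}

\begin{proof}
By Fatou's lemma it is enough to treat finite sums. By (2.3), $S=\sum_{i\ge0}\bar g_iS_i$, where $S_i$ is a sum over $j$ of martingale differences of norm at most $\|b_j\|(y_{j-i}+h_{j-i})$. Apply (2.4)--(2.6) to each $S_i$, and then use Minkowski's inequality and Lemma 1.
\end{proof}

The next lemma gives bounds in the opposite direction. It uses the inequality of Harris: two increasing events in independent variables are positively correlated, and so are two decreasing events (see Esary, Proschan and Walkup, 1967).

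\begin{lemma}
Assume \textup{[A.1]}. Let $X=z+\sum_jb_jy_j$, where $z\in\mathbb R$, $b_j\ge0$ and $\sum_jb_j<\infty$.
\begin{description}
\item[1.] Suppose that $X_1$ and $X-X_1$ are nondecreasing functions of $(\eta_j)$. Then there is $z'\in\mathbb R$ such that $P(|X|\ge\lambda)\ge\frac12P(|X_1-z'|\ge\lambda)$ for all $\lambda>0$.
\item[2.] There is $c_1>0$, independent of $z$ and $b=(b_j)$, such that $P(|X|\ge c_1\|b\|)\ge c_1$.
\item[3.] Let $W$ consist of $n\ge s$ consecutive integers. Suppose that $b_j\ge b_*$ on $W$ and $P(\max_Wy_j>\lambda)\le\frac12$. Then, for $\psi=\vartheta$ and for $\psi=|\cdot|$,
\[
E\psi(X)\ge\frac n{24}\,E\psi\big(b_*(Y-\lambda)_+\big).
\]
\end{description}
\end{lemma}

\begin{proof}
\textbf{1.} Let $-z'$ be a median of $X-X_1$. By the Harris inequality,
\[
P(X\ge\lambda)\ge P(X_1-z'\ge\lambda)\,P(X-X_1\ge-z')\ge\tfrac12P(X_1-z'\ge\lambda).
\]
The lower tail is treated in the same way.

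\textbf{2.} Take $X_1=\om\sum_jb_j\varphi(\eta_j)$, which is allowed because $h_j\ge\om$ and $0\le\varphi'\le1$. The variables $\varphi(\eta_j)$ are i.i.d., bounded and nondegenerate. So, uniformly in $z'$ and $b$,
\[
E(X_1-z')^2\ge c\|b\|^2,\qquad E(X_1-z')^4\le C\{E(X_1-z')^2\}^2 .
\]
The Paley--Zygmund inequality and part 1 give the claim.

\textbf{3.} Take $X_1=b_*\sum_W(y_j-\lambda)_+$. It vanishes with probability at least $\frac12$, so $\psi(z')\le2E\psi(X_1-z')$. Since $\psi(z_1+z_2)\le2\psi(z_1)+2\psi(z_2)$, part 1 gives
\[
E\psi(X_1)\le6E\psi(X_1-z')\le12E\psi(X).
\]
Finally, $\psi$ is superadditive on $[0,\infty)$, and each season occurs at least $n/(2s)$ times in $W$.
\end{proof}

\section{Dependence on the initial values}

\begin{definition}
Let $\mathcal P_v=\sigma(x_t,t\le v)$. With $B\in\mathcal P_v$ and $B'\in\sigma(x_t,t\ge v+n)$, put
\[
\alpha_x(n)=\max_v\sup_{B,B'}|P(B\cap B')-P(B)P(B')|,\qquad
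\beta_x(n)=\max_vE\sup_{B'}|P(B'|\mathcal P_v)-P(B')| .
\]
The process is \emph{$\beta$-mixing} if $\beta_x(n)\to0$.
\end{definition}

We have $\alpha_x(n)\le\beta_x(n)$, and $\mathcal P_v=\F_v$ by (1.1) and (2.1). All our hypotheses are invariant under a cyclic relabelling of the seasons. We therefore take $v=0$ in the proofs.

The past acts on the future through one sequence. Given a nonnegative sequence $u=(u_t)_{t\ge n}$, called the \emph{input at time $n$}, we run the recursion
\begin{equation}
h_t=\omega(t)+u_t+\sum_{k=n}^{t-1}a_{t,k}y_k,\qquad\text{so that}\qquad h_t=\sum_{k=n}^tG_{t,k}\{\omega(k)+u_k\}. \tag{3.1}
\end{equation}
An input $u$ at time $1$ produces at time $n$ the random input $u^{(n)}_t=u_t+\sum_{k=1}^{n-1}a_{t,k}y_k$, $t\ge n$. We denote by $Q_n(u)$ the resulting law of the whole sequence $(x_t)_{t\ge n}$.

The stationary process has inputs $U_t=\sum_{k\le0}a_{t,k}y_k$ and $U_t^{(n)}=\sum_{k<n}a_{t,k}y_k$. Let $\pi_n=EQ_n(U)$ be the stationary law of $(x_t)_{t\ge n}$. The $\beta$-mixing coefficient at $v=0$ is then $E\|Q_n(U)-\pi_n\|_V$.

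For upper bounds we use the following condition.

\medskip
\noindent\textbf{[A.2]} $\varepsilon_0$ has a density $f$, and there is $I<\infty$ such that, for all $\lambda>0$,
\[
\int\{f(z)\,\lambda f(\lambda z)\}^{1/2}dz\ge1-\tfrac18I\log^2\lambda .
\]
This holds when $f$ is absolutely continuous and its Fisher information for scale, $I=\int(1+zf'/f)^2f$, is finite. Gaussian and Student innovations are examples.

For a real sequence $w$ define the seminorm
\[
\Delta_n(w)=\Big(\sum_{t\ge n}w_t^2\Big)^{1/2}+\sum_{k=1}^{n-1}|w_k|\,\tau_{n-k},\qquad\text{where }\tau_m=\sum_{i=0}^{m-1}\bar g_i\sigma_{m-i}.
\]

\begin{lemma}
Run two recursions from inputs $u,u'$ at time $1$, with the same innovations. Then $E\|u^{(n)}-u'^{(n)}\|\le\Delta_n(u-u')$. Under \textup{[A.2]},
\[
\|Q_n(u)-Q_n(u')\|_V\le E\min\Big(1,\frac{\sqrt I}{4\om}\,\|u^{(n)}-u'^{(n)}\|\Big).
\]
\end{lemma}

\begin{proof}
By (3.1), $E|y_j-y'_j|\le\sum_{k=1}^jg_{j,k}|u_k-u'_k|$. Also $\|(a_{t,j})_{t\ge n}\|\le\sigma_{n-j}$. The first assertion follows from the triangle inequality.

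Now fix two inputs at time $n$, with difference $w$. Evaluate the two volatilities along the \emph{same} observed path $x_n,\dots,x_{t-1}$. They differ by exactly $w_t$, and both are at least $\om$. By [A.2], the two conditional densities of $x_t$ have Hellinger affinity at least $1-Iw_t^2/(32\om^2)$, whatever the path.

Integrating successively in $x_N,\dots,x_n$, we see that the two laws of $(x_n,\dots,x_N)$ have affinity $H\ge1-I\|w\|^2/(32\om^2)$. Their total variation distance is at most $\{2(1-H)\}^{1/2}\le\sqrt I\|w\|/(4\om)$. Let $N\to\infty$ and average over the inputs at time $n$.
\end{proof}

Under [A.1] and [A.2], Lemma 4 gives
\begin{equation}
\|Q_n(u)-\pi_n\|_V\le\frac{\sqrt I}{4\om}\big\{\Delta_n(u-EU)+E\Delta_n(U-EU)\big\}. \tag{3.2}
\end{equation}
In particular, the $\beta$-mixing coefficient at $v=0$ is at most $\sqrt I\,E\Delta_n(U-EU)/(2\om)$.

The converse lemma needs no density. Write $m_t(u)=\sum_{k=1}^tg_{t,k}\{\omega(k)+u_k\}$ for the mean of $h_t$ under the input $u$.

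\begin{lemma}
Assume \textup{[A.1]}. If
\[
S(u,u'):=\sum_{t\ge1}\min\Big(1,\frac{|u_t-u'_t|}{m_t(u')}\Big)^2=\infty,
\]
then $Q_n(u)$ and $Q_n(u')$ are mutually singular for every $n$.
\end{lemma}

\begin{proof}
Put $w=u'-u$ and $d_t=\min(1,|w_t|/m_t(u'))$. Since $(d_t)\notin\ell^2$, there is $(c_t)\in\ell^2$ with $c_tw_t\ge0$ and $\sum_t|c_t|d_t=\infty$. Let $\Phi(z)=E\varphi(z\eta_0)$ for $z\ge0$. This function is increasing and $1$-Lipschitz, and $|\Phi(z)-\Phi(1)|\ge c\min(1,|z-1|)$. Consider the series
\begin{equation}
\sum_{t\ge n}c_t\{\varphi(y_t/\hat h_t)-\Phi(1)\},\qquad \hat h_t=\omega(t)+u_t+\sum_{k=n}^{t-1}a_{t,k}y_k . \tag{3.3}
\end{equation}
Its terms are functions of $(x_t)_{t\ge n}$. We show that it converges a.s.\ under the input $u$ and diverges a.s.\ under $u'$.

Under either input, $\sum_tc_t\{\varphi(y_t/\hat h_t)-\Phi(h_t/\hat h_t)\}$ is an $\mathbb L^2$-bounded martingale, so it converges. Also $r_t=\sum_{k=1}^{n-1}a_{t,k}y_k$ is summable in $t$. Under $u$ we have $h_t=\hat h_t+r_t$, and hence (3.3) converges.

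Under $u'$ we have $h_t=\hat h_t+w_t+r_t$, and in particular $\hat h_t\le h_t+|w_t|$. Thus (3.3) differs by a convergent series from the series of nonnegative terms
\[
\sum_tc_t\{\Phi(1+w_t/\hat h_t)-\Phi(1)\}\ \ge\ c\sum_t|c_t|\,d_t\min\big(1,m_t(u')/h_t\big).
\]
Suppose the last sum were bounded on an event $B$ of positive probability. By Markov's inequality, $E\{\mathbf 1_B\min(1,m_t(u')/h_t)\}\ge P(B)^2/4$ for all $t$. Taking expectations on $B$ would contradict $\sum_t|c_t|d_t=\infty$. So the sum is a.s.\ infinite.
\end{proof}

Let $U'$ be an independent copy of $U$. We have $E\|Q_n(U)-Q_n(U')\|_V\le2\beta_x(n)$, so Lemma 5 shows that
\begin{equation}
\beta_x(n)\to0\quad\Longrightarrow\quad S(U,U')<\infty\ \text{ a.s.} \tag{3.4}
\end{equation}

\section{Necessary and sufficient conditions for $\beta$-mixing}

In this section no regularity is imposed on the weights.

\begin{theorem}
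Assume \textup{[A.1]}.
\begin{description}
\item[1.] If \textup{[A.2]} holds and
\begin{equation}
\sum_{j\ge1}E\min(\sigma_j^2Y^2,\sigma_jY)<\infty, \tag{4.1}
\end{equation}
then $(x_t)$ is $\beta$-mixing. Moreover, for a bounded input $u$, the distance $\|Q_n(u)-\pi_n\|_V$ tends to $0$ if $u-EU\in\ell^2$, and equals $1$ for all $n$ otherwise.
\item[2.] Conversely, if $(x_t)$ is $\beta$-mixing, then $\sum_jj\bar a_j^2<\infty$.
\end{description}
In particular, if \textup{[A.2]} holds and $EY^2<\infty$, then $(x_t)$ is $\beta$-mixing if and only if $\sum_jj\bar a_j^2<\infty$.
\end{theorem}

\begin{proof}
\textbf{1.} Apply Lemma 2 with $b_k=(a_{t,k})_{t\ge n}$, $k\le0$. This gives
\[
E\Big(\sum_{t\ge n}(U_t-EU_t)^2\Big)^{1/2}\le C(V_n^{1/2}+V_n),\qquad V_n=\sum_{j\ge n}E\vartheta(\sigma_jY)\to0 .
\]
The case $n=1$ and Minkowski's inequality show that $(E|U_k-EU_k|)_k\in\ell^2$. Condition (4.1) implies $(\sigma_j)\in\ell^2$, and hence $(\tau_j)\in\ell^2$ by Lemma 1. The convolution of two $\ell^2$ sequences tends to zero. Therefore $E\Delta_n(U-EU)\to0$, and $\Delta_n(w)\to0$ for every $w\in\ell^2$. By (3.2), the process is $\beta$-mixing, and $\|Q_n(u)-\pi_n\|_V\to0$ when $u-EU\in\ell^2$.

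If $u$ is bounded, so is $m_t(u)$. Hence $u-EU\notin\ell^2$ implies $S(EU,u)=\infty$, and $Q_n(u)$ is singular to $Q_n(EU)$. It follows that $\|Q_n(u)-\pi_n\|_V\to1$. This distance is nonincreasing in $n$, so it always equals $1$.

\textbf{2.} Put $\tilde\sigma_t^2=\sum_{k\le0}a_{t,k}^2$. Lemma 3(2), applied conditionally on $U'$, gives
\[
P(|U_t-U'_t|\ge c_1\tilde\sigma_t)\ge c_1 .
\]
By (3.4), $S=S(U,U')$ is a.s.\ finite. Also $Em_t(U')=Eh_t$ is bounded. Choose $K$ so that $P(S>K)\le c_1/3$ and $P(m_t(U')>K)\le c_1/3$ for all $t$. Then
\[
K\ge E\{S\,\mathbf 1_{S\le K}\}\ge\frac{c_1}3\sum_t\min(1,c_1\tilde\sigma_t/K)^2 .
\]
Consequently $\sum_t\tilde\sigma_t^2$ is finite. This sum equals $\sum_j\sum_{t=1}^ja_j(t)^2$, which is at least $\sum_j\lfloor j/s\rfloor\bar a_j^2$.

The last assertion follows from the identity $\sum_j\sigma_j^2=\sum_jj\bar a_j^2$.
\end{proof}

\begin{example}
Let $s=1$, let $\varepsilon_t$ be Gaussian, and let $\sum_ja_j<3^{-1/2}$. Then $EY^2<\infty$ by Minkowski's inequality. If $a_j$ is nonincreasing, then $ja_j$ is bounded, and the process is $\beta$-mixing however slowly the summable weights decay. If instead $a_j=c\,2^{-k}$ for $j=4^k$ and $a_j=0$ otherwise, the process is not $\beta$-mixing, however small $c>0$ is.
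\end{example}

\section{Hyperbolic weights and the existence of moments}

Without a fourth moment, the weights alone do not decide mixing. We now show that (4.1) is the exact condition for the following models.

\medskip
\noindent\textbf{[A.3]} For some $\delta>1$, we have $a_j(v)\asymp j^{-\delta}$ as $j\to\infty$ in every season $v$. Moreover, $E|\varepsilon_0|^{2+\epsilon}<\infty$ for some $\epsilon>0$.

\begin{theorem}
Assume \textup{[A.1]--[A.3]}. Then $(x_t)$ is $\beta$-mixing if and only if
\[
E|x_t|^{4/(2\delta-1)}<\infty\qquad\text{for all }t .
\]
The necessity of this condition does not require \textup{[A.2]}.
\end{theorem}

\begin{proof}
Put $r=2/(2\delta-1)<2$. Then $\sigma_j\asymp j^{-1/r}$, and the condition reads $EY^r<\infty$. By Lemma 1 there is $r_0\in(1,2]$ with $EY^{r_0}<\infty$.

If $r\le1$, the moment condition is automatic. So is (4.1), since its terms are at most $\sigma_j^{r_0}EY^{r_0}$. We may therefore assume $1<r<2$. Splitting the sum at $j=z^r$ gives
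\begin{equation}
\sum_{j\ge1}\vartheta(j^{-1/r}z)\le Cz^r,\qquad z\ge0. \tag{5.1}
\end{equation}
Thus $EY^r<\infty$ implies (4.1), which proves sufficiency.

For necessity, suppose that the process is $\beta$-mixing and that $EY^r=\infty$. Then $r_0<r$. The sequence $U$ is a.s.\ bounded, because $U_t\le C\sum_{j\ge0}(1+j)^{-\delta}y_{-j}$. By (3.4) and Fubini's theorem, there is a deterministic bounded sequence $u'$ such that $U-u'\in\ell^2$ a.s. In the rest of the proof, $n$ and $N$ run over the powers of $2$. Put
\[
L_n=n^{-1/2}\sum_{n\le t<2n}(U_t-u'_t)=z_n+\sum_{j\ge0}b_{n,j}\,y_{-j},\qquad Z_N=\sum_{n\le N}\vartheta(L_n).
\]
By the Cauchy--Schwarz inequality, $\sum_nL_n^2<\infty$ a.s. Hence $L_n\to0$ a.s., and the medians of $Z_N$ are bounded. By [A.3],
\begin{equation}
0\le b_{n,j}\le Cn^{1/2}(n+j)^{-\delta},\qquad b_{n,j}\ge c_0n^{-1/r}\quad(j\le2n,\ n\text{ large}). \tag{5.2}
\end{equation}
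We shall show that $EZ_N$ is too large compared with the fluctuations of $Z_N$. Both will be expressed through the truncated moment
\[
\Theta(\lambda)=E\min(Y^r,\lambda^{r-1}Y).
\]

\emph{Step 1: a large value can double.} We claim that for each $k$ there is $t>k$ with $P(\eta_t\Gamma_{t,k}>2)>0$. This is clear if $\eta_0$ is unbounded, since $\Gamma_{t,k}\ge a_{t,k}$.

Suppose that $\eta_0$ is bounded and that the claim fails for some $k$. By independence, $\Gamma_{t,k}\le C$ a.s.\ for all $t$. We have $\Gamma_{t,k}\ge\Gamma_{t,i}\eta_ia_{i,k}$ for $k<i<t$. Using this for $s$ consecutive large values of $i$, together with periodicity, we find that all the $\Gamma_{t,i}$ are bounded by one constant. Revealing $\eta_{t-1},\eta_{t-2},\dots$ in turn and using (2.2), we obtain
\[
\Var h_t=\Var(\eta_0)\sum_{i<t}(Eh_i)^2E\Gamma_{t,i}^2\le C\sum_{i<t}g_{t,i}<\infty .
\]
Then $EY^2<\infty$, contrary to $EY^r=\infty$. This proves the claim. By periodicity, it holds with $t\le k+m$ and with probability at least $c$, where $m$ and $c$ do not depend on $k$.

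\emph{Step 2: the maximum is small.} Let $\lambda_n=n^{1/r}$ and $M_k=\max_{-2n<j\le k}y_j$. We claim that $P(M_{-n}>\lambda_n)\le\frac12$ for all large $n$.

If this fails for a large $n$, let $k\le-n$ be the first index with $P(M_k>\lambda_n)>\frac12$. By minimality and Markov's inequality,
\[
P(M_{k+m}\le\lambda_n)\ge\tfrac12-C/\lambda_n .
\]
On the other hand $y_t\ge\eta_t\Gamma_{t,j}y_j$, and $\eta_t\Gamma_{t,j}$ is independent of $\F_j$. Applying Step 1 at the first time $j>-2n$ with $y_j>\lambda_n$ gives $P(M_{k+m}>2\lambda_n)\ge c/2$.

By (5.2), Lemma 3(1) applies with $X=L_n$ and $X_1=c_0M_{k+m}/\lambda_n$. It bounds $P(|L_n|\ge c_0/2)$ below by a positive constant independent of $n$. Since $L_n\to0$, this can happen for only finitely many $n$.

\emph{Step 3: the mean of $Z_N$.} By Step 2 and Lemma 3(3), for large $n$,
\[
E\vartheta(L_n)\ge c\,n^{1-1/r}E\{Y\mathbf 1_{Y>2n^{1/r}}\}.
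\]
Summing the geometric series over $n\le N$ gives
\begin{equation}
EZ_N\ge c\,\Theta(N^{1/r})-C. \tag{5.3}
\end{equation}

\emph{Step 4: the fluctuations of $Z_N$.} By (5.2), $Z_N$ is a Lipschitz function of $y_{-j}$ with constant $CB_j$, where
\[
B_j=(1+j)^{-\delta}\min(1+j,N)^{1/2}\le(1+j)^{-1/r}.
\]
We have $\sum_{j\le k}B_j\le C\min(1+k,N)^{1-1/r}$, with $1-1/r<\frac12$. Since $\bar g_j=O(j^{-\delta})$, splitting at $j=k/2$ gives $\sum_{j\le k}B_j\bar g_{k-j}\le CB_k$.

Let $D_k=E(Z_N|\F_{-k})-E(Z_N|\F_{-k-1})$, so that $Z_N-EZ_N=\sum_{k\ge0}D_k$ in $\mathbb L^1$. Replace $\eta_{-k}$ by an independent copy. By (2.2), the resulting absolute change in $y_{-j}$, $j\le k$, has conditional mean at most $\bar g_{k-j}(y_{-k}+h_{-k})$ given $\F_{-k}$. Hence
\[
|D_k|\le CB_k(y_{-k}+h_{-k}).
\]
By (5.1) and the bound on $\sum_kB_k$, we have $\sum_k\vartheta(B_kz)\le C\min(z^r,N^{1-1/r}z)$. With (2.6) this gives, for every $K\ge1$,
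\[
\sum_kE\vartheta(D_k/K)\le CK^{-r}\Theta(KN^{1/r}).
\]
Apply (2.4) to the $D_k/K$, and use $V^{1/2}\le1+V$. We obtain
\begin{equation}
E|Z_N-EZ_N|\le CK+CK^{1-r}\Theta(KN^{1/r}), \tag{5.4}
\end{equation}
where $C$ depends on neither $K$ nor $N$.

\emph{Step 5: the contradiction.} The mean of $Z_N$ exceeds a median by at most $2E|Z_N-EZ_N|$. Moreover, $\Theta$ is nondecreasing and $\Theta(2\lambda)\le2\Theta(\lambda)$. So (5.3) and (5.4) give a constant $C_1$ such that
\[
\Theta(\lambda)\le C_1K+C_1K^{1-r}\Theta(K\lambda)\qquad\text{for all }K,\lambda\ge1 .
\]
Fix $K$ with $K^{r_0-1}\ge4C_1$. Since $\Theta(\lambda)\uparrow EY^r=\infty$, we get $\Theta(K\lambda)\ge2K^{r-r_0}\Theta(\lambda)$ for all large $\lambda$. Iterating, we find that $\lambda^{r_0-r}\Theta(\lambda)$ is unbounded. This contradicts $\Theta(\lambda)\le\lambda^{r-r_0}EY^{r_0}$.
\end{proof}

\begin{example}
Let $s=1$, let $\varepsilon_t$ be Gaussian, and let $a_j=cj^{-7/6}$ for $j\ge2$, with $\sum_{j\ge1}a_j<1$. By Theorem 2, the process is $\beta$-mixing exactly when $E|x_t|^3<\infty$. This holds for $a_1=0.5$ and small $c$, by Example 1. It fails for $a_1=0.8$, because
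\[
Eh_t^{3/2}\ge\omega^{3/2}+a_1^{3/2}E|\varepsilon_0|^3\,Eh_t^{3/2}\qquad\text{and}\qquad 0.8^{3/2}\sqrt{8/\pi}>1 .
\]
Thus a process with Gaussian innovations, decreasing weights and finite variance need not be $\beta$-mixing.
\end{example}

\begin{remark}
Under [A.3] we have $EU_t\asymp t^{1-\delta}$. Suppose that the conditions of Theorem 2 for mixing hold. By Theorem 1, the future of a path started from a zero past approaches the stationary law in total variation if and only if $\delta>3/2$. Convergence always holds if the past squares are set equal to their seasonal means.
\end{remark}

\section{Mixing rates and geometric ergodicity}

We first find the polynomial rates. Let $\kappa=\sup\{r\le2:EY^r<\infty\}$. Under [A.1] and [A.3], Lemma 1 gives $1<\kappa\le2$. By Theorem 2, the process is not $\beta$-mixing when $\delta<\frac12+\frac1\kappa$.

\begin{theorem}
Assume \textup{[A.1]--[A.3]}.
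\begin{description}
\item[1.] If $EY^2<\infty$, then $\alpha_x(n)\asymp\beta_x(n)\asymp n^{1-\delta}$.
\item[2.] If $\delta>\frac12+\frac1\kappa$, then
\[
\limsup_{n\to\infty}\frac{\log\alpha_x(n)}{\log n}=\limsup_{n\to\infty}\frac{\log\beta_x(n)}{\log n}=\frac1\kappa+\frac12-\delta .
\]
\end{description}
\end{theorem}

\begin{proof}
Let $r\in(1,2]$ satisfy $EY^r<\infty$ and $\delta>\frac12+\frac1r$. Put $\gamma_n=n^{1/r+1/2-\delta}$, which tends to $0$.

\emph{Upper bound.} Lemma 2 gives
\[
E\Big(\sum_{t\ge n}(U_t-EU_t)^2\Big)^{1/2}\le C\Big(\sum_{j\ge n}\sigma_j^r\Big)^{1/r}\le C\gamma_n,\qquad \|U_k-EU_k\|_r\le Ck^{1/r-\delta}.
\]
Splitting each convolution at its midpoint and using $\delta>1$, we get
\[
\tau_m\le Cm^{1/2-\delta},\qquad \sum_{k=1}^{n-1}k^{1/r-\delta}(n-k)^{1/2-\delta}\le C\gamma_n .
\]
Hence $\beta_x(n)\le C\gamma_n$ by (3.2).

\emph{Lower bound.} We construct a bounded function of the future that is correlated with the past. For $t\ge n$ put
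\[
e_t=U_t^{(n)}-EU_t^{(n)},\qquad \hat h_t=h_t-e_t,\qquad h_t^0=h_t-\sum_{k=n}^tG_{t,k}e_k .
\]
By (3.1), $\hat h_t$ is a function of $(x_k)_{k\ge n}$, $h^0_t$ is a function of $(\eta_k)_{k\ge n}$, and both are at least $\om$. For $2n\le t<3n$, Lemmas 1 and 2 give
\begin{equation}
\|e_t\|_r\le Cn^{-1/2}\gamma_n,\qquad E|\hat h_t-h_t^0|\le C\sum_{k=n}^{t-1}(t-k)^{-\delta}(k-n+1)^{1-\delta}\le Cn^{1-\delta}. \tag{6.1}
\end{equation}
With sums over $2n\le t<3n$, define
\[
T=\frac1{\sqrt n}\sum_t\{\varphi(y_t/\hat h_t)-E\varphi(\eta_0)\},\qquad
T_0=\frac1{\sqrt n}\sum_t\{\varphi(\eta_t)-E\varphi(\eta_0)\},\qquad
D=\frac1{\sqrt n}\sum_te_tW_t,
\]
where $W_t=\eta_t\varphi'(\eta_t)/h_t^0$ is bounded. Note that $y_t/\hat h_t=\eta_t(1+e_t/\hat h_t)$. Uniformly in $\eta\ge0$ and $z\ge-1$,
\[
|\varphi(\eta(1+z))-\varphi(\eta)-\eta\varphi'(\eta)z|\le C\min(z^2,|z|)\le C|z|^r .
\]
Also $|1/\hat h_t-1/h_t^0|\le C\min(1,|\hat h_t-h^0_t|)$. So (6.1) and H\"older's inequality give
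\[
E|T-T_0-D|\le CR_n,\qquad\text{where }R_n=\gamma_n^r+\gamma_n\,n^{-(\delta-1)(1-1/r)} .
\]
Let $\chi=\tanh$. Since $\|D\|_r\le C\gamma_n$, it follows that
\[
E|\chi(T)-\chi(T_0)-\chi'(T_0)D|\le CR_n .
\]

The pair $(T_0,W_t)$ is independent of $\F_{n-1}$. The numbers $w_t=E\{\chi'(T_0)W_t\}$ are bounded below by a positive constant, because $ET_0^2\le1$ and $Eh^0_t\le C$. Put
\[
L=E\{\chi'(T_0)D\,|\,\F_0\}=n^{-1/2}\sum_tw_tE(e_t|\F_0).
\]
Then $EL=0$, and the covariance inequality for bounded variables gives
\begin{equation}
4\alpha_x(n)\ge\Cov(\operatorname{sign}L,\chi(T))\ge E|L|-CR_n . \tag{6.2}
\end{equation}

By (3.1), $L=z+\sum_{j\le0}b_jy_j$ with summable coefficients $b_j\ge n^{-1/2}\sum_tw_ta_{t,j}$. For large $n$ we thus have $b_j\ge cn^{1/2-\delta}$ when $-n<j\le0$. Lemma 3(2) gives $E|L|\ge cn^{1-\delta}$.

If $EY^2<\infty$, take $r=2$. Then $R_n=o(n^{1-\delta})$, and part 1 follows. If $\kappa=2$, the same estimate of $R_n$ holds for $r$ close to $2$, which gives part 2 in that case.

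Finally let $r<\kappa<r'<2$. There are arbitrarily large $\lambda$ with $E(Y-\lambda)_+\ge\lambda^{1-r'}$, since otherwise $Y$ would have all moments of order less than $r'$. For such $\lambda$ take $n=\lfloor c\lambda^r\rfloor$, with $c$ so small that $P(\max_{-n<j\le0}y_j>\lambda)\le\frac12$. Lemma 3(3) gives
\[
E|L|\ge c\,n^{3/2-\delta+(1-r')/r}.
\]
As $r\uparrow\kappa$ and $r'\downarrow\kappa$, this exponent and that of $\gamma_n$ both tend to $\frac1\kappa+\frac12-\delta<0$. The exponent of $R_n$ has a strictly smaller limit, because $\kappa>1$. Part 2 now follows from (6.2) and the upper bound.
\end{proof}

We now return to the exponential rate.

\begin{theorem}
Assume \textup{[A.1]}.
\begin{description}
\item[1.] Suppose either that $\bar a_j$ decays exponentially and \textup{[A.2]} holds, or that the model has finite order and $\eta_0$ has a density. Then there is $\varrho<1$ such that $\beta_x(n)\le C\varrho^n$. Moreover, for each bounded past $(x_k)_{k\le0}$ with input $u_t=\sum_{k\le0}a_{t,k}x_k^2$,
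\[
\|Q_n(u)-\pi_n\|_V\le C\big(1+\sup\nolimits_{k\le0}x_k^2\big)\varrho^n .
\]
In the finite-order case, both statements also hold for the process $(x_t,h_t)$.
\item[2.] Conversely, $\alpha_x(n)\ge c\,\bar a_n$ for all $n$, without any density assumption. Hence exponential mixing forces exponential decay of the weights.
\end{description}
\end{theorem}

\begin{proof}
\textbf{1.} In both cases $\bar a_j$, $\bar g_j$, $\tau_j$ and $EU_j$ decay exponentially. So, for some $\varrho_1<1$,
\begin{equation}
E\Delta_n(U-EU)\le C\varrho_1^n,\qquad \Delta_n(u-EU)\le C\big(1+\sup\nolimits_{k\le0}x_k^2\big)\varrho_1^n . \tag{6.3}
\end{equation}
Under [A.2] the result follows from (3.2).

Now let the order be finite. Let $\mathcal V_n\subset\ell^2$ be the span of the vectors $(a_{t,k})_{t\ge n}$, $k<n$. By (1.2), the input at time $n$ is an affine function of $p$ past squares and $q$ past volatilities. Hence $\dim\mathcal V_n\le p+q$, and all the inputs under consideration lie in $\mathcal V_n$. By periodicity there is $m$ such that, for every $n$, the vectors with $n-m\le k<n$ span $\mathcal V_n$. For nonnegative $w,w'\in\mathcal V_n$ we can therefore write
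\[
w_t-w'_t=\sum_{k=n}^{n+m-1}a_{t,k}c_k\quad(t\ge n+m),\qquad |c_k|\le C\|w-w'\| .
\]
If the recursions started from $w$ and $w'$ satisfy $y'_k=y_k+c_k$ for $n\le k<n+m$, their inputs at time $n+m$ coincide.

Suppose that these equalities hold before time $k$. Then $|h_k-h_k'|\le C\|w-w'\|$, and the next equality reads $\eta'_k=(h_k\eta_k+c_k)/h'_k$. Translations and dilations act continuously on $L^1(\mathbb R)$, and $h'_k\ge\om$. So a maximal coupling achieves this equality with a probability that tends to $1$ uniformly as $\|w-w'\|\to0$. The kernel $K$ from inputs at time $n$ to inputs at time $n+m$ thus satisfies
\[
\|K(w,\cdot)-K(w',\cdot)\|_V\le\tfrac12+C\|w-w'\| .
\]

For a Borel set $B$, the function $F(w)=\inf_{w'}\{K(w',B)+C\|w-w'\|\}$ is $C$-Lipschitz, and $0\le K(\cdot,B)-F\le\frac12$. Let $d_n$ be the total variation distance between the laws of $u^{(n)}$ and $u'^{(n)}$. Splitting $K(\cdot,B)$ in this way and using the first assertion of Lemma 4, we get
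\[
d_{n+m}\le\tfrac12d_n+C\Delta_n(u-u').
\]
Average this over a stationary input $u'$, and for the mixing coefficient over $u$ as well. By (6.3), the averages of $d_n$ decay exponentially, with the stated dependence on the past. The input at time $n$ and the later innovations determine $(x_t,h_t)_{t\ge n}$, so part 1 follows.

\textbf{2.} Let $y'_n$ be the value of $y_n$ when $\eta_0$ is replaced by an independent copy $\eta'_0$. Then
\[
2\Cov(\varphi(\eta_0),\varphi(y_n))=E\big[\{\varphi(\eta_0)-\varphi(\eta'_0)\}\{\varphi(y_n)-\varphi(y'_n)\}\big].
\]
By (2.2), the integrand is nonnegative and $|y_n-y'_n|\ge\om\,a_{n,0}\,\eta_n|\eta_0-\eta'_0|$. For small $c$ and large $C$, the event
\[
\{|\varphi(\eta_0)-\varphi(\eta_0')|>c,\ \eta_n>c,\ y_n\le C,\ y'_n\le C\}
\]
has probability bounded below uniformly in $n$. So the covariance is at least a constant times $a_{n,0}$. Repeating this for each of the $s$ seasons gives the claim.
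\end{proof}

\begin{remark}
The state vector of Bibi and Aknouche (2007) is a function of finitely many pairs $(x_t,h_t)$. Theorem 4 therefore gives its exponential $\beta$-mixing without their two additional conditions. Our initial volatilities are those generated by a past of the observations. Arbitrary ones cannot always be allowed. For instance, if $h_t=1+h_{t-1}/2$ and $h_0\ne2$, then $h_t$ never reaches its stationary value.
\end{remark}

Lemma 4 also applies to some models with infinite variance, for which [A.1] fails.

\begin{theorem}
Assume \textup{[A.2]} and $\bar a_j=O(j^{-\delta})$. Suppose that some $r\in(0,1)$ satisfies
\[
E\eta_0^r\sum_j\bar a_j^r<1\qquad\text{and}\qquad\theta:=r(\delta-\tfrac12)>1 .
\]
Then the series \textup{(2.1)} converges a.s., and the solution it defines satisfies $\beta_x(n)=O(n^{1-\theta})$.
\end{theorem}

\begin{proof}
We use the subadditivity of $z\mapsto z^r$ throughout. Lemma 1, applied to the weights $\bar a_j^rE\eta_0^r$, gives $EG_{t,k}^r\le C(1+t-k)^{-\delta r}$. Since $\delta r>\theta>1$, the series (2.1) converges and $EY^r<\infty$. Consequently
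\[
EU_k^r\le Ck^{1-\delta r},\qquad E\|(U_t)_{t\ge n}\|^r\le C\sum_{j\ge n}\sigma_j^r\le Cn^{1-\theta},\qquad \sum_{j=k}^{n-1}EG_{j,k}^r\,\sigma_{n-j}^r\le C(n-k)^{-\theta}.
\]
Run the recursions from $U$ and an independent copy $U'$ with common innovations. The decomposition in the proof of Lemma 4 gives
\[
E\|U^{(n)}-U'^{(n)}\|^r\le Cn^{1-\theta}+C\sum_{k=1}^{n-1}k^{1-\delta r}(n-k)^{-\theta}\le Cn^{1-\theta}.
\]
The second assertion of Lemma 4 and the inequality $\min(1,z)\le z^r$ complete the proof.
\end{proof}

\begin{example}
A $FIGARCH$ model with positive intercept has $s=1$, $\sum_ja_j=1$ and $a_j=O(j^{-1-d})$, where $0<d<1$. Douc, Roueff and Soulier (2008) proved the existence of a stationary solution under the condition
\[
\sum_ja_j\log a_j+E\{\eta_0\log\eta_0\}>0,
\]
and showed that it holds for $FIGARCH(0,d,0)$ when $d$ is close to $1$. The left side is the left derivative of $E\eta_0^r\sum_ja_j^r$ at $r=1$. So this product is less than $1$ for all $r<1$ close to $1$. If in addition $d>1/2$ and [A.2] holds, Theorem 5 gives $\beta_x(n)=O(n^{1/2-d+\epsilon})$ for every $\epsilon>0$.
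\end{example}

\section{Conclusion}

We have replaced the Markov state of a finite-order $PGARCH$ model by the sequence of contributions of the past to all future volatilities, measured in $\ell^2$. For processes with finite variance and innovations with finite Fisher information for scale, this shows that exponential mixing holds exactly for exponentially decaying weights. It also gives an exact criterion for $\beta$-mixing in two cases: arbitrary weights with a finite fourth moment, and hyperbolic weights with an innovation moment of order greater than two.

Two cases remain open. For irregular weights and an infinite fourth moment, there is a gap between the two parts of Theorem 1. For integrated models we have only an upper bound, which in the $FIGARCH$ case requires $d>1/2$.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
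\item Baillie, R.T., Bollerslev, T. and Mikkelsen, H.O. (1996). Fractionally integrated generalized autoregressive conditional heteroskedasticity. \emph{J. Econometrics} 74, 3--30.
\item Bibi, A. and Aknouche, A. (2007). On some probabilistic properties of periodic GARCH processes. arXiv:0709.2983.
\item Bollerslev, T. and Ghysels, E. (1996). Periodic autoregressive conditional heteroscedasticity. \emph{J. Bus. Econom. Statist.} 14, 139--151.
\item Boussama, F. (1998). \emph{Ergodicit\'e, m\'elange et estimation dans les mod\`eles GARCH}. Thesis, Universit\'e Paris 7.
\item Carrasco, M. and Chen, X. (2002). Mixing and moment properties of various GARCH and stochastic volatility models. \emph{Econometric Theory} 18, 17--39.
\item Davidson, J. (2004). Moment and memory properties of linear conditional heteroscedasticity models, and a new model. \emph{J. Bus. Econom. Statist.} 22, 16--29.
\item Douc, R., Roueff, F. and Soulier, P. (2008). On the existence of some ARCH($\infty$) processes. \emph{Stochastic Process. Appl.} 118, 755--761.
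\item Doukhan, P. and Neumann, M.H. (2019). Absolute regularity of semi-contractive GARCH-type processes. \emph{J. Appl. Probab.} 56, 91--115.
\item Esary, J.D., Proschan, F. and Walkup, D.W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.
\item Francq, C. and Zako\"{\i}an, J.-M. (2006). Mixing properties of a general class of GARCH(1,1) models without moment assumptions on the observed process. \emph{Econometric Theory} 22, 815--834.
\item Fryzlewicz, P. and Subba Rao, S. (2011). Mixing properties of ARCH and time-varying ARCH processes. \emph{Bernoulli} 17, 320--346.
\item Gallesco, C., Gallo, S. and Takahashi, D.Y. (2018). Dynamic uniqueness for stochastic chains with unbounded memory. \emph{Stochastic Process. Appl.} 128, 689--706.
\item Giraitis, L., Kokoszka, P. and Leipus, R. (2000). Stationary ARCH models: dependence structure and central limit theorem. \emph{Econometric Theory} 16, 3--22.
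\item Giraitis, L. and Surgailis, D. (2002). ARCH-type bilinear models with double long memory. \emph{Stochastic Process. Appl.} 100, 275--300.
\item Ibragimov, I.A. and Rozanov, Y.A. (1978). \emph{Gaussian Random Processes}. Springer.
\item Johansson, A. and \"Oberg, A. (2003). Square summability of variations of $g$-functions and uniqueness of $g$-measures. \emph{Math. Res. Lett.} 10, 587--601.
\item Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.} 49, 214--224.
\item Pisier, G. (1975). Martingales with values in uniformly convex spaces. \emph{Israel J. Math.} 20, 326--350.
\item Roberts, G.O. and Rosenthal, J.S. (2002). One-shot coupling for certain stochastic recursive sequences. \emph{Stochastic Process. Appl.} 99, 195--208.
\item Robinson, P.M. (1991). Testing for strong serial correlation and dynamic conditional heteroskedasticity in multiple regression. \emph{J. Econometrics} 47, 67--84.
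\item Shepp, L.A. (1965). Distinguishing a sequence of random variables from a translate of itself. \emph{Ann. Math. Statist.} 36, 1107--1112.
\item Sixta, S. and Rosenthal, J.S. (2021). Convergence rate bounds for iterative random functions using one-shot coupling. arXiv:2112.03982.
\end{list}

\end{document}
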